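# A SHORT PROOF OF THE DINH–LÓPEZ–VOLLE THEOREM ON FUNCTIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ and $X$ be locally convex Hausdorff spaces, and let $F:U\times X\to\mathbb R\cup\{+\infty\}$ be such that $F(0,\cdot)$ is proper. Assuming also that $\operatorname{dom}F^*\neq\emptyset$, Dinh, López, and Volle proved that $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$ if and only if every inequality $F(0,\cdot)\ge h$, with $h$ proper, convex, and lower semicontinuous, is equivalent to an asymptotic condition on $F^*$ and $h^*$. We give a short direct proof. The required nets come from one separation in $\mathbb R^n$, and their weak$^*$ convergence follows by evaluating an affine function at two symmetric points. The only other tool is the identity $h=h^{**}$, which is itself a consequence of the theorem. The assumption $\operatorname{dom}F^*\ne\emptyset$ is not needed.

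**Key words.** functional inequalities, asymptotic Farkas lemma, biconjugate, theorem of the alternative

**AMS subject classifications.** Primary, 90C48, 90C46; Secondary, 49N15, 90C25

## 1. Introduction.

Many Farkas-type lemmas and optimality conditions amount to a dual description of an inequality

$$(*)\qquad F(0,\cdot)\ge h,$$

where $F$ is a perturbation function on a product $U\times X$ of locally convex spaces and $h$ is proper, convex, and lower semicontinuous (lsc). For $F$ proper, convex, and lsc, with $F(0,\cdot)$ proper, Dinh, Goberna, López, and Volle [3] described $(*)$ by means of nets of dual variables, with no qualification condition. Dinh, López, and Volle [5, Theorem 1] then determined how far this description extends. When $F(0,\cdot)$ is proper and $\operatorname{dom}F^*\ne\emptyset$, it is valid for all such $h$ exactly when $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$.

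The proof in [5] applies the theorem of [3] to $F^{**}$, so the nets are imported from the convex case. The shortest alternative known to us uses the marginal function $\gamma(x^*):=\inf_{u^*}F^*(u^*,x^*)$, as in [5, Proposition 3]; see [1] for convex $F$ and [2, Proposition 1] for sums. One checks that $\gamma$ is convex, computes $\gamma^*$, identifies the weak$^*$ lsc hull of $\gamma$ with $\gamma^{**}$, and converts an inequality for that hull into a net. This route is also brief once the third step is granted, but that step contains the whole approximation problem. It rests on separation in $X^*\times\mathbb R$, on the description of the dual of $(X^*,w^*)$, and on an additional argument for vertical hyperplanes. The resulting case distinction can be seen, in a special situation, in [4, Lemma 5].

The present proof builds the nets directly. Its point is that *approximation from one side is enough*. An affine minorant $\ell$ of $F^{**}(0,\cdot)$ is exceeded on any finite set, up to $\varepsilon$, by the restriction $a$ of an affine minorant of $F$. The difference $a-\ell$ is also bounded above at a fixed point $x_0\in\operatorname{dom}F(0,\cdot)$. If the finite set contains $x_0\pm tv$ with $t$ large, these bounds force the slope of $a-\ell$ in the direction $v$ to be small. This is weak$^*$ convergence. No marginal function, lsc hull, or separation in the dual space is involved, and no cases have to be distinguished.

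Both ingredients are classical. The first (Lemma 1) is an instance of the Gordan-type alternative of Fan, Glicksberg, and Hoffman [6], and we include its usual proof. The second is the familiar estimate by which one bounds subgradients. What we contribute is their combination into a proof of [5, Theorem 1], which we have not seen elsewhere.

Section 2 contains the construction of the nets. Section 3 deduces the theorem, assuming only that $F(0,\cdot)$ is proper, and shows that this assumption cannot be removed.

## 2. Notation and preliminary results.

Throughout, $U$ and $X$ are real locally convex Hausdorff spaces with topological duals $U^*$ and $X^*$. Convergence in $X^*$ is weak$^*$ convergence, that is, pointwise convergence on $X$. We write $\varepsilon_i\to0_+$ when $\varepsilon_i>0$ for all $i$ and $\varepsilon_i\to0$.

For an extended real-valued function $\varphi$ on $X$, put $\operatorname{dom}\varphi:=\{x:\varphi(x)<+\infty\}$. The function is *proper* if $\operatorname{dom}\varphi\neq\emptyset$ and $\varphi>-\infty$. The proper convex lsc functions on $X$ form the class $\Gamma(X)$. The *conjugate* and *biconjugate* of $\varphi$ are

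$$\varphi^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-\varphi(x)\},\qquad 
\varphi^{**}(x):=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-\varphi^*(x^*)\}.$$

Thus $\langle x^*,\cdot\rangle-s\le\varphi$ if and only if $\varphi^*(x^*)\le s$. Consequently, $\varphi^{**}$ is the supremum of the continuous affine minorants of $\varphi$, with $\sup\emptyset=-\infty$. The same notation applies on $U\times X$, whose dual is $U^*\times X^*$.

We use two textbook results.

- *Separation in $\mathbb R^n$* [7, Theorem 11.3]. If $K,Q\subset\mathbb R^n$ are nonempty, convex, and disjoint, there is $\lambda\ne0$ such that $\lambda\cdot k\le\lambda\cdot q$ for all $k\in K$ and $q\in Q$.
- *The Fenchel–Moreau theorem* [8, Theorem 2.3.3]. If $h\in\Gamma(X)$, then $h^{**}=h$.

LEMMA 1. *Let $\mathcal A$ be a convex set of affine functions on $X$, and let $\ell$ be an affine function with $\ell\le\sup_{a\in\mathcal A}a$. For every nonempty finite set $S\subset X$ and every $\varepsilon>0$, there is $a\in\mathcal A$ such that $a-\ell>-\varepsilon$ on $S$.*

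*Proof.* The hypothesis implies $\mathcal A\ne\emptyset$. Write $S=\{z_1,\dots,z_n\}$ and suppose that the conclusion fails. Then the convex set $\{((a-\ell)(z_j))_{j=1}^n:a\in\mathcal A\}$ does not meet $(-\varepsilon,+\infty)^n$. Hence, for some $\lambda\neq0$,

$$\sum_j\lambda_j(a-\ell)(z_j)\le\sum_j\lambda_jq_j\qquad\forall a\in\mathcal A,\ \ \forall q\in(-\varepsilon,+\infty)^n.$$

Letting $q_j\to+\infty$ shows that $\lambda_j\ge0$, so we may assume $\sum_j\lambda_j=1$. Put $z:=\sum_j\lambda_jz_j$ and let every $q_j$ decrease to $-\varepsilon$. Since $a-\ell$ is affine, we obtain $a(z)\le\ell(z)-\varepsilon$ for all $a\in\mathcal A$, contrary to the hypothesis. ∎

Given $F:U\times X\to\mathbb R\cup\{+\infty\}$, we set

$$f:=F(0,\cdot),\qquad g:=F^{**}(0,\cdot),$$

and we let $\mathcal A$ be the set of functions $A(0,\cdot)$, where $A$ is a continuous affine minorant of $F$. Explicitly,

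$$\mathcal A=\{\langle y^*,\cdot\rangle-s:\ (y^*,s)\in X^*\times\mathbb R,\ \ F^*(u^*,y^*)\le s\text{ for some }u^*\in U^*\}.$$

A convex combination of minorants is a minorant, so $\mathcal A$ is convex. By the definition of the biconjugate,

$$g=\sup_{a\in\mathcal A}a\le f. \tag{2.1}$$

PROPOSITION 1. *Assume that $f$ is proper. Let $(x^*,r)\in X^*\times\mathbb R$ and $\ell:=\langle x^*,\cdot\rangle-r$. The following statements are equivalent.*

(a) $\ell\le g$.

(b) *There is a net $(u_i^*,x_i^*,\varepsilon_i)_{i\in I}\subset U^*\times X^*\times\mathbb R$ such that*

$$F^*(u_i^*,x_i^*)\le r+\varepsilon_i\ \ \forall i\in I,\qquad(x_i^*,\varepsilon_i)\to(x^*,0_+).$$

*Proof.* [(b) ⇒ (a)] For each $x\in X$ we have $g(x)\ge\langle x_i^*,x\rangle-r-\varepsilon_i$, and the right-hand side tends to $\ell(x)$.

[(a) ⇒ (b)] Let $I$ be the set of pairs $i=(S_i,\varepsilon_i)$, where $S_i\subset X$ is a finite set containing $0$ and $0<\varepsilon_i\le1$. Direct $I$ by declaring $i\preceq j$ when $S_i\subset S_j$ and $\varepsilon_j\le\varepsilon_i$. Then $\varepsilon_i\to0_+$. By (2.1) and Lemma 1, for each $i$ there is $a_i=\langle x_i^*,\cdot\rangle-s_i\in\mathcal A$, with $F^*(u_i^*,x_i^*)\le s_i$ for some $u_i^*$, such that

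$$a_i-\ell>-\varepsilon_i\quad\text{on }S_i. \tag{2.2}$$

At the point $0$, this reads $s_i<r+\varepsilon_i$, which gives the inequality in (b).

To prove convergence, fix $x_0\in\operatorname{dom}f$ and put $M:=f(x_0)-\ell(x_0)\in\mathbb R$. By (2.1), $(a_i-\ell)(x_0)\le M$ for all $i$. Let $v\in X$ and $t>0$. As soon as $S_i$ contains both points $x_0\pm tv$, (2.2) yields

$$-1<(a_i-\ell)(x_0\pm tv)\le M\pm t\langle x_i^*-x^*,v\rangle,$$

that is, $|\langle x_i^*-x^*,v\rangle|<(M+1)/t$. Since $t$ and $v$ are arbitrary, $x_i^*\to x^*$. ∎

## 3. Functional inequalities for nonconvex perturbation functions.

The next result is [5, Theorem 1] without the hypothesis $\operatorname{dom}F^*\neq\emptyset$.

THEOREM 1. *Let $F:U\times X\to\mathbb R\cup\{+\infty\}$ be such that $F(0,\cdot)$ is proper. The following statements are equivalent.*

(a) $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$.

(b) *For every $h\in\Gamma(X)$,*

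$$F(0,\cdot)\ge h\iff\left\{\begin{array}{l}\text{for each }x^*\in\operatorname{dom}h^*\text{ there is a net}\\ (u_i^*,x_i^*,\varepsilon_i)_{i\in I}\subset U^*\times X^*\times\mathbb R\text{ with}\\ F^*(u_i^*,x_i^*)\le h^*(x^*)+\varepsilon_i\ \ \forall i\in I\\ \text{and }(x_i^*,\varepsilon_i)\to(x^*,0_+).\end{array}\right\}$$

*Proof.* Let $h\in\Gamma(X)$. Since $h$ is proper, $h^*$ is finite on its domain. By Proposition 1 with $r=h^*(x^*)$, the condition in braces says that $\langle x^*,\cdot\rangle-h^*(x^*)\le g$ for all $x^*\in\operatorname{dom}h^*$. This means $h^{**}\le g$, that is, $h\le g$. As $g\le f$, statement (b) therefore reduces to

$$h\le f\ \Longrightarrow\ h\le g\qquad\forall h\in\Gamma(X). \tag{3.1}$$

If (a) holds and $h\le f$, then $h=h^{**}\le f^{**}=g$, which proves (3.1).

Conversely, applying (3.1) to the continuous affine minorants of $f$ gives $f^{**}\le g$. By (2.1), $g$ is a supremum of such minorants, so $g\le f^{**}$. Hence (a) holds. ∎

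The convex case, due to [3] and stated in [5, Proposition 1], now follows as a consequence.

COROLLARY 1. *If $F\in\Gamma(U\times X)$ and $F(0,\cdot)$ is proper, then statement* (b) *of Theorem* 1 *holds.*

*Proof.* Here $F(0,\cdot)\in\Gamma(X)$, so the Fenchel–Moreau theorem shows that both sides of (a) equal $F(0,\cdot)$. ∎

*Remark* 1. The proof of Theorem 1 applies the Fenchel–Moreau theorem only to the given function $h$. The construction of the nets does not use it. This one use cannot be avoided, because the theorem, even under the hypotheses of [5], implies $h=h^{**}$ for all $h\in\Gamma(X)$.

To see this, take $U=\{0\}$, so that (a) is automatic. If $\operatorname{dom}h^*$ were empty, (b) applied to the constant functions $F\equiv c$ would give $h\le c$ for all $c\in\mathbb R$, which is impossible. Thus $\operatorname{dom}h^*\neq\emptyset$ and $h^{**}$ is proper. Now take $F(0,\cdot):=h^{**}$, for which $F^*(0,\cdot)=h^*$. The sequences $(0,x^*,1/n)_{n\ge1}$ satisfy the condition in braces, so $h^{**}\ge h$. The reverse inequality always holds.

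Properness of $F(0,\cdot)$ enters only through the point $x_0$ in the proof of Proposition 1. The following example shows that it cannot be dropped from Theorem 1.

*Example* 1. Let $U=X=\mathbb R$, and let $F(u,x):=0$ if $u=1$ and $F(u,x):=+\infty$ otherwise. Then

$$F^*(u^*,x^*)=\begin{cases}u^*&\text{if }x^*=0,\\+\infty&\text{otherwise,}\end{cases}$$

and both sides of (a) are identically $+\infty$. The function $h(x):=x$ satisfies $F(0,\cdot)\ge h$, and $\operatorname{dom}h^*=\{1\}$. However, the inequality $F^*(u_i^*,x_i^*)\le h^*(1)+\varepsilon_i$ forces $x_i^*=0$, so $x_i^*$ cannot tend to $1$. Thus (a) holds and (b) fails.
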